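# Pricing the Curse of the Value Function: A Sharp Separation of RLHF and DPO at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the statistical cost of skipping the reward model when rewards and policies share token-level linear features. Shi et al. (2025) separated reinforcement learning from human feedback (RLHF) from direct preference optimization (DPO) for two-token responses, by a polynomial factor. We treat every response length $H$. For a $k$-sparse reward, non-degenerate $d$-dimensional features, KL coefficient $\beta$ and $n$ comparisons, RLHF has sub-optimality $\tilde O(k^2/(\beta n))$. The worst-case sub-optimality of DPO is $\frac{d}{\beta n}\exp(\Theta(\Gamma+\log H))$ up to a logarithm, for an explicit exponent $\Gamma$. No method that works only with the policy class can improve this rate. When $H\ge k^2$, $d\ge k$ and $\beta=1/k$, we have $\Gamma=k$, so the separation is exponential in the sparsity. The exponential cost persists if a reward model is fitted but evaluated only on the offline data.

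## 1 Introduction

RLHF (Christiano et al., 2017) fits a reward model to pairwise comparisons and then optimizes a KL-regularized policy against it. DPO (Rafailov et al., 2023) fits the policy to the comparisons in one step. With infinite data and realizable models, the two agree. With finite data they can differ, because an autoregressive policy has to encode a value function, which need not inherit the structure of the reward.

Shi et al. (2025) call this the *curse of value function* and prove it for a task with two tokens. Reward learning has error $\tilde O(k/n)$ there, against $\Omega(d/n)$ for DPO. Their sub-optimality bounds are $\tilde O(\sqrt{kd/n})$ for RLHF and $\Omega(d^2/n)$ for DPO. Up to logarithms, these two bounds separate only for $d^2\lesssim n\lesssim d^3/k$, and by a factor of at most $\sqrt{d/k}$. The authors note that their theorems do not directly cover longer responses. We therefore ask:

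<p align="center"><i>How large can the statistical gap between RLHF and DPO be, and what determines it?</i></p>

Let $\lambda$ be a lower bound on the feature covariances. The answer involves three quantities:

$$
S=\min\{k,H,1/\beta\},\qquad N=\min\{H,Sd/\lambda\},\qquad \Gamma=\min\Big\{S,\sqrt{N\log(Nd/\lambda)}\Big\}. \tag{1}
$$

Here $S$ controls the log density ratio between the optimal and reference policies, and $N$ is an effective horizon.

**Our contributions.**

- *Reward learning (Section 3).* At every horizon, reward learning has error $\tilde O(k/n)$, while DPO has worst-case error $\tilde\Theta(dH/n)$.
- *Policy learning (Section 4).* RLHF turns its reward error into sub-optimality at a polynomial cost. For DPO the worst-case cost is $e^{\Theta(\Gamma)}$. The lower bound holds for every direct learner.
- *Offline use of a reward model (Section 4).* A learner that fits a reward model but evaluates it only on the dataset still needs $e^{\Omega(\Gamma)}$ samples.

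**Table 1.** Worst-case sub-optimality multiplied by $\beta n$, for constant $\lambda$ and large $n$, omitting logarithmic factors.

| Regime | RLHF (upper bound) | DPO and the best direct learner |
|---|---|---|
| $H=O(1)$ | $k$ | $d$ |
| $H\ge k^2$, $d\ge k$, $\beta=1/k$ | $k^2$ | $d\,H^{\Theta(1)}e^{\Theta(k)}$ |
| $k=H=1/\beta$, $\log d\le H$ | $H^2$ | $d\,e^{\Theta(\sqrt{H\log(dH)})}$ |
| $d=O(1)$, $H\ge k=1/\beta$ | $k^2$ | $H^{\Theta(1)}e^{\Theta(\sqrt{k\log k})}$ |

## 2 Preliminaries

**Notation.** Let $\sigma$ be the sigmoid and let $\operatorname{osc}(f)=\max f-\min f$. Throughout,

$$H\ge2,\quad d\ge3,\quad 1\le k\le dH,\quad 0<\beta\le1,\quad 0<\lambda\le1/500,\quad A:=d/\lambda .$$

We fix a constant $B\ge10$. The positive constants $c,C$, and those hidden in $\lesssim$ and $\gtrsim$, depend only on $B$.

**Value function.** We omit prompts. A response is $y\in\mathcal V^H$ for a finite vocabulary $\mathcal V$, and $\pi_{\rm ref}$ is a reference policy with full support. Moments of functions of $y$ are under $\pi_{\rm ref}$ unless marked otherwise. Put

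$$V_r^\pi=\mathbb E_\pi r-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref}).$$

For the true reward $r^\star$, the maximizer is $\pi^\star\propto\pi_{\rm ref}e^{r^\star/\beta}$. We measure policies and rewards by

$$
\mathrm{Sub}(\pi)=V_{r^\star}^{\pi^\star}-V_{r^\star}^{\pi}=\beta\,\mathrm{KL}(\pi\|\pi^\star),\qquad \mathrm{Err}(r)=2\operatorname{Var}(r-r^\star).
$$

The second quantity is the mean squared error of reward differences on an independent pair of responses.

**Token-level linear parameterization.** Both models use the features $\psi_t=\psi(y_{\le t})\in[-1,1]^d$. For $\theta=(\theta_1,\dots,\theta_H)\in\mathbb R^{dH}$, define

$$
r_\theta(y)=\beta\sum_t\theta_t^\top\psi_t,\qquad \pi_\theta(y_t\mid y_{<t})\propto\pi_{\rm ref}(y_t\mid y_{<t})\,e^{\theta_t^\top\psi_t},\qquad \hat r_\theta=\beta\log\frac{\pi_\theta}{\pi_{\rm ref}} .
$$

Let $\|w\|_{(t)}=\max_{y_{<t}}\operatorname{osc}_{y_t}(w^\top\psi_t)$. The model classes are

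$$
\begin{aligned}
\mathcal F&=\{r_\theta:\ \|\theta\|_0\le k,\ \|\theta\|_\infty\le B,\ \operatorname{osc}(r_\theta)\le B\},\\
\Pi&=\{\pi_\theta:\ \|\theta_t\|_{(t)}\le B\text{ for all }t,\ \operatorname{osc}(\hat r_\theta)\le 2B\beta S\}.
\end{aligned}
$$

**Assumption 1 (Realizability).** $r^\star\in\mathcal F$ and $\pi^\star\in\Pi$.

The last constraint in $\Pi$ places no extra demand on $\pi^\star$. The other constraints already give $\operatorname{osc}(r^\star)/\beta\le\min\{2Bk,2BH,B/\beta\}$. All rewards and surrogate rewards have oscillation at most $2B$, so sigmoid saturation plays no role below.

**Assumption 2 (Non-degenerate features).** We have $\Sigma:=\operatorname{Cov}(\psi_1,\dots,\psi_H)\succeq\lambda I_{dH}$, and $\mathbb E\operatorname{Cov}(\psi_t\mid y_{<t})\succeq\lambda I_d$ for every $t$.

Up to a common factor, these matrices give the Fisher information of reward learning and of DPO at $\theta=0$. The scaling $\lambda\asymp1/d$ of Shi et al. is allowed. An *environment* is a tuple $(\mathcal V,\pi_{\rm ref},\psi,r^\star)$ that satisfies both assumptions.

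**Preference data.** The dataset $\mathcal D$ consists of $n$ independent pairs $y,y'\sim\pi_{\rm ref}$. In each pair, $y$ is preferred with probability $\sigma(r^\star(y)-r^\star(y'))$.

**Two-stage approach.** The reward $r_{\rm RLHF}$ maximizes the likelihood of $\mathcal D$ over $\mathcal F$. The policy $\pi_{\rm RLHF}$ maximizes $V^\pi_{r_{\rm RLHF}}$ over $\Pi$.

**Direct approach.** The policy $\pi_{\rm DPO}$ is a member of $\Pi$ whose surrogate reward $\hat r_{\rm DPO}$ maximizes the likelihood. Our lower bounds apply to a much larger family of methods.

**Definition 1.** A *direct learner* is any possibly randomized procedure whose inputs are $\mathcal D$, $\pi_{\rm ref}$, the numerical parameters above, and the whole map $\theta\mapsto\pi_\theta$. Its output and its computation are unrestricted.

This covers DPO with any penalty on $\theta$ or on $\pi_\theta$, including penalties computed from unlimited on-policy samples. Some restriction is unavoidable, because a learner with all the raw features can run RLHF. The map $\theta\mapsto\pi_\theta$ reveals the features up to a prefix-dependent offset. The lower bound of Shi et al. also varies such an offset.

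## 3 Reward Learning: Performance Gap on the Data Distribution

We first extend the reward separation to all horizons, with every parameter estimated from data.

**Theorem 1 (Reward separation).** *In every environment,*

$$
\mathbb E\,\mathrm{Err}(r_{\rm RLHF})\le \frac{Ck\log(dHn)}{n},\qquad \mathbb E\,\mathrm{Err}(\hat r_{\rm DPO})\le\frac{CdH\log(Hn)}{n}.
$$

*For every $n$ and every direct learner that outputs a reward $\hat r$, there is an environment with a $1$-sparse reward in which*

$$\mathbb E\,\mathrm{Err}(\hat r)\ge c\min\{\beta^2/H,\ dH/n\}.$$

The proof is in Appendices A.1 and A.4. On the data distribution, the gap is thus polynomial. The learned policy, however, is evaluated on its own responses.

## 4 Policy Learning: Performance Gap Induced by Error Amplification

**Theorem 2 (Sub-optimality separation).** *Let $S$ and $\Gamma$ be as in (1).*

*(a) In every environment,*
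$$\mathbb E\,\mathrm{Sub}(\pi_{\rm RLHF})\le C\min\{k/\lambda,\ e^{2BS}\}\,\frac{k\log(dHn)}{\beta n}.$$

*(b) In every environment,*
$$\mathbb E\,\mathrm{Sub}(\pi_{\rm DPO})\le e^{C\Gamma}\,\frac{dH\log(Hn)}{\beta n}.$$

*(c) For every $n$ and every direct learner $\hat\pi$, there is an environment in which*
$$\mathbb E\,\mathrm{Sub}(\hat\pi)\ge c\min\Big\{\beta,\frac{d\,e^{c\Gamma}}{\beta n}\Big\}+c\min\Big\{\frac\beta H,\frac{dH}{\beta n}\Big\}.$$

The proof is in Appendices A.2–A.6.

**Remark 1.** For large $n$, parts (b) and (c) identify the minimax rate of direct learning as $\frac d{\beta n}\exp(\Theta(\Gamma+\log H))$, up to a factor $O(\log n)$. At $H=2$, the ratio between the two approaches is at least of order $d/(k\log(dn))$ for every $n\ge d/\beta^2$. Taking $k=dH$ removes the sparsity constraint. With $d=3$ and $\beta=1/H$, unpenalized RLHF is then polynomial in $H$, while DPO pays $e^{\Theta(\sqrt{H\log H})}$ for constant $\lambda$.

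**Remark 2.** The reward stage can be made convex. If $n\ge Ck^2\lambda^{-2}\log(dH/\delta)$, an $\ell_1$-penalized estimator gives $\mathrm{Sub}\le Ck^2\log(dH/\delta)/(\lambda^2\beta n)$ with probability $1-\delta$ (Appendix A.8).

**Where the exponent comes from.** DPO observes only sums of token-level log ratios. An error at an early token can therefore be hidden by smaller errors at later tokens, provided they cancel it on typical reference responses. Our hard task repeats this cancellation at decreasing scales.

> **Cascaded cancellation task.** The log ratio of two candidate optimal policies is a random walk whose step size shrinks from block to block. Within each block, $\pi_{\rm ref}$ steers the walk back to zero. The walk then takes small free steps, which keep the features non-degenerate and are cancelled in the next block. A sparse reward pays out the total at the end of the response.

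A block of length $j$ fails to cancel with probability $e^{-\Omega(j)}$. After $N/j$ successful blocks, the residual is $(NA)^{-\Omega(N/j)}$. Balancing the two gives $j\approx\sqrt{N\log(NA)}$, while the bounded reward forces $j\lesssim S$. Lemma 3 shows that no environment can hide an error better than this.

**The role of the second stage.** One might fit a reward model and distill it into the policy on the offline responses. Call a learner *offline* if it receives the inputs of a direct learner together with the raw features $\psi(y_{<t},s)$, for every response $y$ in $\mathcal D$, every $t$ and every $s\in\mathcal V$.

**Theorem 3 (Offline reward modeling does not suffice).** *Suppose $\Gamma\ge C$. There are two environments such that, for every $n\le e^{c\Gamma}$, every offline learner has $\mathbb E\,\mathrm{Sub}(\hat\pi)\ge c\beta\Gamma$ in one of them.*

The proof is in Appendix A.7.

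**Concluding remarks.** In the second row of Table 1, $\beta\Gamma=1$. Every offline learner then has constant worst-case sub-optimality until $n=e^{\Omega(k)}$. RLHF reaches accuracy $\varepsilon$ with $\tilde O(k^3/\varepsilon)$ comparisons from the same distribution. It does so by evaluating the reward model on responses outside the dataset.

## 5 Related Work

The closest study is Shi et al. (2025). We take from it the model and the idea of hiding a dense parameter in a prefix-dependent feature offset. Our results differ in three ways. First, they hold for every $H$ and reveal no parameter to the learner. The data are drawn from $\pi_{\rm ref}$, whereas they use a fixed design with duplicated tokens. Second, our sub-optimality bounds decay as $1/n$, against their $n^{-1/2}$ and $n^{-1/4}$, and we identify the factor $e^{\Theta(\Gamma)}$, which is invisible at $H=2$. Third, our environments are fixed before sampling. Their $\Omega(d^2/n)$ bound takes a supremum over vocabularies inside the expectation, so it does not conflict with Theorem 2(b).

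**Other comparisons of RLHF and DPO.** Nika et al. (2024) compare the two for log-linear policies, and Swamy et al. (2025) propose that RLHF benefits from rewards being simpler than policies. Song et al. (2024) separate the methods through coverage conditions. Kim et al. (2026) prove coverage-dependent lower bounds for offline linear softmax bandits, and these bounds apply to RLHF as well. Xu et al. (2026) show that DPO leaves uncovered states undetermined and add a Bellman constraint. That constraint reads raw logits on on-policy rollouts, so our lower bounds do not apply to it. None of these works gives the rate in Theorem 2.

**Techniques.** Geometric error amplification under realizability and feature coverage goes back to Wang, Foster and Kakade (2021) in offline RL. The block argument in Lemma 3 is in the spirit of multi-step importance sampling (Precup et al., 2000). Sparse preference estimation was studied by Yao et al. (2025), and fast rates under KL regularization by Zhao et al. (2024). We also use standard likelihood arguments (Zhang, 2006) and the methods of Assouad and Le Cam (Tsybakov, 2009).

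## 6 Conclusion

Under token-level linear parameterization, the worst-case price of skipping the reward model has two parts: the loss of sparsity and an amplification factor $e^{\Theta(\Gamma)}$. Two-stage learning avoids both.

The results have three limitations. 1) The bounds for direct learning match only up to constants in the exponent, and our constants are small, so the exponential separation is asymptotic. 2) As in Shi et al., all optimization problems are solved exactly. 3) The hard environments are constructed, and we make no empirical claim about trained language models.

# Appendix A: Omitted Proofs

## A.1 Proof of the upper bounds in Theorem 1

**Lemma 1.** *Let $\mathcal G$ be a class of functions with oscillation at most $2B$ that contains $r^\star$ up to a constant. Suppose some $\mathcal N$ members of $\mathcal G$ form a $1/n$-cover in the seminorm $\operatorname{osc}$. Then the maximum likelihood estimator $\hat r$ satisfies $\mathbb E\,\mathrm{Err}(\hat r)\le C(1+\log\mathcal N)/n$.*

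*Proof.* Let $p_r$ be the law of one labeled pair under $r$, and let $h^2(r)=1-\sum\sqrt{p_rp_{r^\star}}$. The square root of the likelihood ratio of $r$ to $r^\star$ on $\mathcal D$ has mean at most $e^{-nh^2(r)}$. By Markov's inequality and a union bound, with probability $1-\delta$ every $r$ in the cover satisfies

$$nh^2(r)\le\log(\mathcal N/\delta)-\tfrac12\sum_{\mathcal D}\log(p_r/p_{r^\star}).$$

Take $r$ within $1/n$ of $\hat r$. Since $\log\sigma$ is $1$-Lipschitz, the sum is at least $-1$. Comparing Hellinger and total variation distances conditionally on the pair gives $h^2(r)\ge\frac12\sigma'(2B)^2\,\mathrm{Err}(r)$. Finally, $\mathrm{Err}(\hat r)\le2\,\mathrm{Err}(r)+2/n^2$. Integrating over $\delta$ finishes the proof. ∎

For $\mathcal F$ there are at most $(dH)^k$ supports, and $\operatorname{osc}(r_\theta-r_{\theta'})\le2k\|\theta-\theta'\|_\infty$ on each. A volume bound gives $\log\mathcal N\le Ck\log(dHn)$.

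For $\Pi$, each $\|\cdot\|_{(t)}$ is a norm by Assumption 2, and $\operatorname{osc}(\hat r_\theta-\hat r_{\theta'})\le2\sum_t\|\theta_t-\theta_t'\|_{(t)}$. Hence $\log\mathcal N\le CdH\log(Hn)$. Lemma 1 gives both upper bounds. ∎

## A.2 Proof of Theorem 2(a) and 2(b)

**Lemma 2.** *If $\hat\pi$ maximizes $V_r^\pi$ over $\Pi$, then*

$$\mathrm{Sub}(\hat\pi)\le\beta^{-1}\min\big\{\tfrac12\operatorname{osc}(r-r^\star)^2,\ 2e^{2BS}\,\mathrm{Err}(r)\big\}.$$

*Proof.* Let $f=r-r^\star-\mathbb E(r-r^\star)$ and $\Delta=\mathrm{KL}(\hat\pi\|\pi^\star)$. Since $\pi^\star\in\Pi$, optimality of $\hat\pi$ gives

$$\beta\Delta\le\mathbb E_{\hat\pi}f-\mathbb E_{\pi^\star}f.$$

By Pinsker's inequality, the right side is at most $\operatorname{osc}(f)\sqrt{\Delta/2}$. By Cauchy–Schwarz, it is also at most

$$\Big(\sum_y\frac{(\hat\pi-\pi^\star)^2}{\hat\pi+\pi^\star}\Big)^{1/2}\Big(\sum_y(\hat\pi+\pi^\star)f^2\Big)^{1/2}\le\sqrt{2\Delta}\,\sqrt{e^{2BS}\,\mathrm{Err}(r)}.$$

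Here we used $\sum(\sqrt{\hat\pi}-\sqrt{\pi^\star})^2\le\Delta$ and the bound $\pi\le e^{2BS}\pi_{\rm ref}$ on $\Pi$. Solving for $\Delta$ gives the claim. ∎

The parameter $w$ of $r_{\rm RLHF}-r^\star$ is $2k$-sparse. By Assumption 2,

$$\operatorname{osc}(r_{\rm RLHF}-r^\star)^2\le8k\beta^2\|w\|_2^2\le4k\,\mathrm{Err}(r_{\rm RLHF})/\lambda .$$

Lemma 2 and Theorem 1 now give part (a). Part (b) follows from Theorem 1 and the next lemma.

**Lemma 3 (Amplification bound).** *Every $\pi_\theta\in\Pi$ satisfies $\mathrm{Sub}(\pi_\theta)\le e^{C\Gamma}\,\mathrm{Err}(\hat r_\theta)/\beta$.*

*Proof.* If $\Gamma=S$, apply Lemma 2 with $r=\hat r_\theta$. Otherwise $\Gamma=\sqrt{N\log(NA)}<S\le N$, and therefore $1\le\log(NA)\le\Gamma$.

Let $\mu$ be a distribution, let $f$ satisfy $\operatorname{osc}(f)\le z\le B$, and let $\mu_f\propto\mu e^f$. Then

$$
\mathrm{KL}(\mu_f\|\mu)\le\frac{z^2}8,\quad \mathrm{TV}(\mu_f,\mu)\le\frac z4,\quad \mathbb E_\mu\Big(\frac{\mu_f}{\mu}\Big)^2\le e^{z^2/2},\quad \mathrm{KL}(\mu\|\mu_f)\ge\frac{e^{-B}}2\operatorname{Var}_\mu f. \tag{2}
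$$

The first three follow from Hoeffding's lemma and the inequalities of Pinsker and Jensen. For the last, the second derivative of $\tau\mapsto\log\mathbb E_\mu e^{\tau f}$ is at least $e^{-B}\operatorname{Var}_\mu f$ on $[0,1]$. Assumption 2 also gives

$$\|w\|_{(t)}^2\le4d\|w\|_2^2\le4A\,\mathbb E\operatorname{Var}(w^\top\psi_t\mid y_{<t}).\tag{3}$$

Write $\pi^\star=\pi_{\theta^\star}$, and put

$$x_t=\|\theta_t-\theta_t^\star\|_{(t)},\qquad z_t=\max\{\|\theta_t\|_{(t)},\|\theta^\star_t\|_{(t)}\}.$$

*Step 1: the effective horizon.* The chain rule, (2) and (3) give

$$2BS\ge\mathrm{KL}(\pi_{\rm ref}\|\pi_\theta)\ge\frac{e^{-B}}{8A}\sum_t\|\theta_t\|_{(t)}^2 .$$

The same holds for $\theta^\star$. Since also $z_t\le B$, we obtain $\sum_tz_t^2\le CN$.

Put $j=2B^2\Gamma$. Greedily split $\{1,\dots,H\}$ into intervals on each of which $\sum z_t^2\le j$. All but one have sum at least $j/2$, so their number is $J\le1+CN/\Gamma$.

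*Step 2: change of measure within an interval.* Define

$$F_t=\log\frac{\pi_\theta(y_{\le t})}{\pi^\star(y_{\le t})}-\mathbb E\log\frac{\pi_\theta(y)}{\pi^\star(y)},\qquad \epsilon^2=\mathbb EF_H^2=\frac{\mathrm{Err}(\hat r_\theta)}{2\beta^2}.$$

By the mean value theorem,

$$F_t-F_{t-1}=(\theta_t-\theta_t^\star)^\top\big(\psi_t-\mathbb E_{\pi_{\tilde\theta}}[\psi_t\mid y_{<t}]\big)$$

for some $\tilde\theta$ between $\theta$ and $\theta^\star$ that depends only on $y_{<t}$. The total variation bound in (2) then yields

$$\big|\mathbb E[F_t-F_{t-1}\mid y_{<t}]\big|\le x_tz_t/4.\tag{4}$$

Let $U_\tau=\sum_{t>\tau}x_tz_t$. Summing (4) shows that $|F_\tau-\mathbb E[F_H\mid y_{\le\tau}]|\le U_\tau$ at every prefix.

Fix an interval $(\tau',\tau]$ and let $\tau'\le t\le\tau$. Non-negativity of KL divergence gives

$$\mathbb E_{\pi^\star}[F_\tau\mid y_{\le t}]\le F_t\le\mathbb E_{\pi_\theta}[F_\tau\mid y_{\le t}].$$

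By (2), the density ratio of either policy to $\pi_{\rm ref}$ on tokens $t+1,\dots,\tau$ has conditional second moment at most $e^{j/2}$. Cauchy–Schwarz therefore gives $|F_t|\le U_\tau+e^{j/4}\,\mathbb E[F_H^2\mid y_{\le t}]^{1/2}$. Hence

$$(\mathbb EF_t^2)^{1/2}\le\Lambda_\tau:=U_\tau+e^{j/4}\epsilon .$$

*Step 3: back to the parameters.* For $t\in(\tau',\tau]$, the conditional variance decomposition, (3) and (4) give

$$\mathbb EF_t^2\ge\mathbb EF_{t-1}^2-\tfrac12\Lambda_\tau x_tz_t+\frac{x_t^2}{4A}.$$

Let $X^2$ be the sum of $x_t^2$ over the interval. Summing the last display gives $X^2\le4A\Lambda_\tau^2+2A\sqrt j\,\Lambda_\tau X$. Thus

$$X\le4A\sqrt j\,\Lambda_\tau,\qquad \Lambda_{\tau'}\le\Lambda_\tau+\sqrt j\,X\le5Aj\,\Lambda_\tau .$$

Start from $\Lambda_H=e^{j/4}\epsilon$ and iterate backwards over the $J$ intervals. This yields

$$\Big(\sum_tx_t^2\Big)^{1/2}\le(5Aj)^Je^{j/4}\epsilon\le e^{C\Gamma}\epsilon,$$

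because $J\log(5Aj)\le C(1+N/\Gamma)\log(NA)\le C\Gamma$. Finally, the chain rule and (2) give $\mathrm{KL}(\pi_\theta\|\pi^\star)\le\sum_tx_t^2/8$. ∎

## A.3 A template for the lower bounds

Let $D=d-1$. Define $q_1,\dots,q_D\in[-1,1]^D$ by $q_i(l)=\cos(2\pi il/D-\pi/4)$. These vectors are orthogonal with squared norm $D/2$, so $\sum_iq_iq_i^\top=\frac D2I_D$.

Fix integers $1\le m<D$ and $g\ge1$. Token $t$ has the following components:

- an index in $[m]$ and a label in $[g]$, whose values in the first token are called $I$ and $L$ and whose later values are ignored;
- three signs $s_t,\xi_t,\chi_t\in\{\pm1\}$;
- two signed indices $(\pm,i)\in\{\pm\}\times[D]$, which encode $\omega_t=\pm q_i\mathbf 1\{m<i<D\}$ and $\zeta_t=\pm q_i$ respectively.

Under $\pi_{\rm ref}$ the components are conditionally independent given the prefix. All are uniform, except that $\mathbb P(s_t=s\mid y_{<t})\propto e^{-b_ts}$. With $\zeta_0=0$, the features are

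$$
5\psi_t=\Big(\xi_t+G_t,\ \ a_ts_t\,q_I+(b_ts_t+a_t\chi_t)\,q_D+\omega_t+\zeta_{t-1}\Big).\tag{5}
$$

The *controls* $a_t,b_t$ are functions of $(L,s_2,\dots,s_{t-1})$, with $|b_t|\le a_t\le1$, $a_1=1$ and $b_1=0$.

The *offset* $G_t\in[-1,1]$ is a function of $I$, $L$ and $(s_\tau,\chi_\tau)_{2\le\tau<t}$, with $G_1=0$. The last offset $G_H$ may also contain an additive term $\delta_Is_1$ with $|\delta_I|\le1/2$.

Then $\|\psi_t\|_\infty\le1$. Neither $\pi_{\rm ref}$ nor the map $\theta\mapsto\pi_\theta$ depends on the offsets.

**Lemma 4.** *If $\mathbb Ea_t^2\ge250\lambda m/D$ for all $t$, then Assumption 2 holds.*

*Proof.* Write $w=(w^0,w')$ and $f_i=q_i^\top w'$, so that $\sum_if_i^2=D\|w'\|^2/2$. Given $y_{<t}$ and $I$, the variance of $5w^\top\psi_t$ equals

$$(w^0)^2+\frac1D\sum_{m<i<D}f_i^2+a_t^2f_D^2+(1-\tanh^2b_t)(a_tf_I+b_tf_D)^2 .$$

We have $1-\tanh^2b_t\ge2/5$ and $(x+z)^2\ge x^2/2-z^2$. So the last two terms sum to at least $a_t^2(f_I^2+f_D^2)/5$. Since $a_t$ is independent of $I$, the expected variance is at least

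$$(w^0)^2+\frac{50\lambda}D\sum_if_i^2\ge25\lambda\|w\|^2 .$$

This proves the conditional covariance bound.

Now consider $5\sum_tw_t^\top\psi_t$, and let $f_i=q_i^\top w_1'$. Condition on everything except $(\xi_t)_t$, $(\zeta_t)_t$, $\omega_1$, $\chi_1$ and $s_1$. These variables remain independent and enter linearly. Hence the variance is at least

$$
\sum_t(w_t^0)^2+\frac12\sum_{t\ge2}\|w_t'\|^2+\frac1D\sum_{m<i<D}f_i^2+f_D^2+\mathbb E(f_I+\delta_Iw_H^0)^2 .
$$

The last term is at least $\frac1{2D}\sum_{i\le m}f_i^2-\frac14(w_H^0)^2$. The total is therefore at least $\frac14\sum_t\|w_t\|^2$, and $\Sigma\succeq I_{dH}/100$. ∎

**Parameters.** For scalars $\nu_t,u_t,\iota_t$ and signs $v\in\{\pm1\}^m$, we use the reward and policy parameters

$$
\theta_{r,t}=5(\nu_t,0),\qquad \theta_{p,t}=5\Big(\nu_t,\ \frac2D\Big[u_t\sum_{i\le m}v_iq_i+\iota_tq_D\Big]\Big).
$$

By orthogonality,

$$
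r_{\theta_r}=\beta\sum_t\nu_t(\xi_t+G_t),\qquad \theta_{p,t}^\top\psi_t=\nu_t\xi_t+u_tv_Ia_ts_t+\iota_t(b_ts_t+a_t\chi_t)+(\text{a function of }y_{<t}).\tag{6}
$$

**Lemma 5 (Testing).** *The laws of $\mathcal D$ under rewards $r$ and $r'$ are within total variation distance $\sqrt{n\operatorname{Var}(r-r')/8}$.*

*Consequently, consider environments indexed by a sign vector that share $\pi_{\rm ref}$ and the map $\theta\mapsto\pi_\theta$. Suppose that flipping any one sign changes the reward by a function of variance at most $2/n$. If the signs are uniformly random, any direct learner guesses each sign wrongly with probability at least $1/4$.*

*Proof.* Bernoulli laws with logits $x$ and $x'$ have KL divergence at most $(x-x')^2/8$. The divergence between the laws of $\mathcal D$ is thus at most $n\operatorname{Var}(r-r')/4$. Pinsker's inequality gives the first claim. For the second, neighboring environments are within total variation distance $1/2$, so their two error probabilities sum to at least $1/2$. ∎

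## A.4 Lower bounds of order $dH/n$

Fix $1\le h<H$. Take $m=D-1$, $g=1$, $a_t=1$ and $b_t=\iota_t=0$, and put

$$\alpha^2=\min\Big\{\frac1{4h^2},\frac m{2n\beta^2}\Big\}.$$

Each token $t\le h$ gets its own sign vector $v_t\in\{\pm1\}^m$. Set

$$u_t=\alpha\mathbf 1\{t\le h\},\qquad \nu_t=\mathbf 1\{t=H\},\qquad G_H=\alpha\sum_{t\le h}v_{t,I}s_t,$$

and let the other offsets be zero.

The reward $r^v=\beta(\xi_H+G_H)$ is $1$-sparse and has oscillation at most $4\beta$. Once the prefix terms in (6) are dropped, every token normalizer is constant. Hence $\pi^v:=\pi_{\theta_p}\propto\pi_{\rm ref}e^{r^v/\beta}$. Assumption 1 follows, and Lemma 4 gives Assumption 2.

Flipping $v_{t,i}$ changes the reward by a function of variance $4\beta^2\alpha^2/m\le2/n$. So Lemma 5 applies.

The functions $\phi_{t,i}=\sqrt m\,\mathbf 1\{I=i\}s_t$ are centered and orthonormal under $\pi_{\rm ref}$. The coefficient of $r^v$ on $\phi_{t,i}$ is $\beta\alpha v_{t,i}/\sqrt m$. Guess $v_{t,i}$ by the sign of the corresponding coefficient of $\hat r$. On average over $v$, Bessel's inequality gives

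$$\mathbb E\,\mathrm{Err}(\hat r)\ge2\cdot\frac{hm}4\cdot\frac{\beta^2\alpha^2}m=\frac{h\beta^2\alpha^2}2.$$

Taking $h=H-1$ completes the proof of Theorem 1.

For policies, use

$$\mathrm{KL}(\hat\pi\|\pi^v)\ge\mathbb E\big(\sqrt{\hat\pi/\pi_{\rm ref}}-\sqrt{\pi^v/\pi_{\rm ref}}\big)^2.$$

The coefficient of $\sqrt{\pi^v/\pi_{\rm ref}}$ on $\phi_{t,i}$ is $m^{-1/2}v_{t,i}\tanh(\alpha/2)\,\mathbb E\sqrt{\pi^v/\pi_{\rm ref}}$, and the last factor is at least $e^{-2}$. The same argument shows that, for some $v$,

$$\mathbb E\,\mathrm{Sub}(\hat\pi)\ge c\beta h\alpha^2\ge c\min\Big\{\frac\beta h,\frac{dh}{\beta n}\Big\}.\tag{7}$$

## A.5 The cascaded cancellation task

In this subsection, $\Gamma$ exceeds a sufficiently large absolute constant.

**Sizes.** Put

$$D'=\frac D{500\lambda},\qquad N'=\min\{N,\Gamma^2\},\qquad S'=\min\{S,N'\}.$$

Then $\Gamma\le S'\le N'$, $D'\ge D$, and $N'/S'\le A\le750D'$. Define

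$$
\begin{gathered}
p=\lfloor\sqrt\Gamma/128\rfloor,\qquad j=64p^2,\qquad W=\lfloor S'/(64j)\rfloor,\qquad g=\lfloor\min\{N'/S',D'\}\rfloor,\\
J=gW,\qquad P=16Wj,\qquad K=\lfloor\min\{\sqrt{D'/g},\,e^{j/28}\}\rfloor,\qquad \rho=Kp .
\end{gathered}
$$

These choices give

$$
\frac\Gamma{1024}\le j\le\frac\Gamma{256},\quad W\ge4,\quad g\le\min\{\Gamma,D'\},\quad \frac{cN'}\Gamma\le J\le\frac{N'}{64j},\quad 2P\le\frac{S'}2 .
$$

We claim that $J\log\rho\ge c\Gamma$. There are three cases.

1. If $K=\lfloor e^{j/28}\rfloor$, then already $\log\rho\ge c\Gamma$.
2. If $N'=\Gamma^2$, then $J\ge c\Gamma$ and $\rho\ge2$.
3. Otherwise $N'=N\le\Gamma^2$ and $\rho^2\gtrsim D'\Gamma/g\gtrsim\max\{\Gamma,A\}$. Hence $\log\rho\gtrsim\log(NA)$, and $J\log\rho\gtrsim N\log(NA)/\Gamma\ge\Gamma$.

Set $\gamma=\Gamma^6(\rho^{-2J}+e^{-j/7})$. Since $K^2\le\min\{\rho^J,e^{j/14}\}$, the claim gives

$$gK^2\gamma\le\Gamma^7(\rho^{-J}+e^{-j/14})\le e^{-c\Gamma}.\tag{8}$$

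**The walk.** Fix $0<\alpha\le1/4$. Token 1 is followed by the *walk tokens*: an opening of $T=j/4$ tokens, and then $J$ blocks of $j$ tokens each. Set $\iota_t=1$ on walk tokens. On all other tokens set $a_t=1$ and $b_t=u_t=\iota_t=0$. Since $1+T+Jj+2P\le H$, at least $2P$ tokens follow the walk. Define

$$M_t=\sum_{\tau\le t}u_\tau a_\tau s_\tau,\qquad M=M_H .$$

In the opening, $u_t=\alpha$, $a_t=1$ and $b_t=0$.

In block $\ell$, $u_t=u^{(\ell)}:=\alpha\rho^{1-\ell}$. A response *owns* block $\ell$ if $(L-1)W<\ell\le LW$. The controls in block $\ell$ follow three rules.

1. *Steer.* Until the walk is first at zero in this block, use $a_t=1$ and $b_t=\operatorname{sign}(M_{t-1})$. This phase is empty if the block starts at zero.
2. *Hold.* Afterwards, if the block is owned, use $a_t=1/K$ and $b_t=0$ until $|M_t|$ reaches $16pu^{(\ell)}/K$.
3. *Rest.* On any remaining tokens of the block, use $a_t=b_t=0$.

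If steering has not reached zero by the end of a block, the response *fails*. We then use $a_t=b_t=0$ on all later walk tokens.

Let $\eta=(j/4)\,\alpha\rho^{-J}$. Note that $\eta\le1/2$.

**Lemma 6.** *The walk has the following properties under $\pi_{\rm ref}$.*

1. *Every response has at most $2Wj$ walk tokens with $a_t\ne0$.*
2. *If the response does not fail, then $|M|\le\eta$.*
3. *$\mathbb P(\mathrm{fail})\le\gamma/8$ and $\mathbb EM^2+P\eta^2\le\alpha^2\gamma$.*
4. *$\mathbb Ea_t^2\ge1/(2gK^2)$ for every $t$.*

*Proof.* The walk moves only in the opening, block 1, the $W$ owned blocks, and the block after them. This accounts for at most $(W+3)j\le2Wj$ tokens, which proves item 1.

Next we show that, in the absence of failure, block $\ell$ starts at an integer multiple of $u^{(\ell)}$ of absolute value at most $(j/4)u^{(\ell)}$. This holds after the opening. Holding starts from zero and has steps of size $u^{(\ell)}/K=pu^{(\ell+1)}$. It stays within $16p$ such steps of zero, that is, within $16p^2u^{(\ell+1)}=(j/4)u^{(\ell+1)}$. The claim follows by induction, and the case $\ell=J+1$ is item 2.

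During steering, $X_t=|M_t|/u^{(\ell)}$ has increments $b_ts_t$, and $\mathbb E[e^{b_ts_t}\mid y_{<t}]=1/\cosh1$. Apply this identity to $e^{X_t}$ on the event that zero has not been reached. Given the past, a block fails with probability at most

$$e^{j/4}(\cosh1)^{-j}\le e^{-j/7}.$$

Thus $\mathbb P(\mathrm{fail}\mid L)\le Je^{-j/7}$. Item 1 gives $|M|\le2\alpha Wj\le\alpha\Gamma^2$. Together with item 2, $J\le16\Gamma$ and $P\le\Gamma^2$, this proves item 3.

A holding phase is a simple random walk with at most $j$ steps. By Kolmogorov's inequality, it reaches distance $16p=2\sqrt j$ with probability at most $1/4$. So, given that the block containing $t$ is owned, $a_t\ge1/K$ with probability at least $3/4-Je^{-j/7}\ge1/2$. Each block is owned with probability $1/g$, and $a_t=1$ outside the blocks. This proves item 4. ∎

By item 4 and Lemma 4, Assumption 2 holds whenever $mgK^2\le D'$.

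**The reward.** Write $\pi^v=\pi_{\theta_p}$. After dropping the prefix term in (6), the normalizer at a walk token is $\cosh(u_ta_t)\cosh(a_t)/\cosh(b_t)$. We take $\nu_t=0$ except on the last $2P$ tokens. Then

$$\log\frac{\pi^v}{\pi_{\rm ref}}=\sum_t\nu_t\xi_t+Z+v_IM+\text{const},$$

where

$$Z=\sum_{\text{walk tokens}}\Big[b_ts_t+a_t\chi_t+\log\frac{\cosh b_t}{\cosh(u_ta_t)\cosh a_t}\Big].$$

Each summand has absolute value at most $3$ and vanishes when $a_t=0$. Hence $|Z|\le6Wj$. Moreover, $Z$ does not depend on $v$.

Comparing with the reward in (6), we see that $\pi^v$ is optimal for $r^v:=r_{\theta_r}$ provided that

$$\sum_t\nu_tG_t=Z+v_IM.\tag{9}$$

In both applications below, $1/2\le\nu_t\le3/2$ on the last $2P$ tokens, and earlier offsets are zero. The reward then has $2P\le k$ nonzero weights, each at most $7.5$. Its oscillation is at most $12\beta P\le3$, and $\|\theta_{p,t}\|_{(t)}\le4.5$. So (9) implies Assumption 1.

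Under $\pi^v$, the index $I$ is uniform. Given $I$, the opening signs are independent with mean $v_I\tanh\alpha$.

## A.6 Proof of Theorem 2(c)

It suffices to prove each of the two terms separately and halve $c$. The second term is (7) with $h=H-1$. If $\Gamma$ is below the constant required in A.5, the first term follows from (7) with $h=1$.

Otherwise use the task of A.5 with

$$m=\max\Big\{1,\Big\lfloor\frac{D-1}{gK^2}\Big\rfloor\Big\},\qquad \alpha^2=\min\Big\{\frac1{16},\frac m{2n\beta^2\gamma}\Big\}.$$

Then $mgK^2\le D'$ and $m\ge d/(6gK^2)$.

Set $\nu_t=1$ on the last $2P$ tokens. Use the offset $Z/P$ on the first $P$ of them and $v_IM/P$ on the others. These offsets lie in $[-1,1]$ and satisfy (9).

Flipping $v_i$ changes the reward by $\pm2\beta M\mathbf 1\{I=i\}$. Since $M$ is independent of $I$, this has variance at most $4\beta^2\alpha^2\gamma/m\le2/n$. So Lemma 5 applies.

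Guess $v_i$ by the sign of $\mathbb E_{\hat\pi}[s_2\mathbf 1\{I=i\}]$. Under $\pi^v$ this moment equals $v_i\tanh(\alpha)/m$. Therefore

$$\|\hat\pi-\pi^v\|_1\ge\frac{\tanh\alpha}m\,\#\{\text{wrong guesses}\}.$$

On average over $v$, we get $\mathbb E\|\hat\pi-\pi^v\|_1\ge\tanh(\alpha)/4$. The inequalities of Pinsker and Jensen, followed by (8), show that for some $v$,

$$\mathbb E\,\mathrm{Sub}(\hat\pi)\ge\frac{\beta\tanh^2\alpha}{32}\ge c\min\Big\{\beta,\frac m{\gamma\beta n}\Big\}\ge c\min\Big\{\beta,\frac{de^{c\Gamma}}{\beta n}\Big\}.\qquad∎$$

## A.7 Proof of Theorem 3

Use the task of A.5 with $m=1$, $\alpha=1/4$ and $v\in\{\pm1\}$. We choose the offsets so that they reveal nothing about $v$ unless a response fails. Let

$$\kappa=(M/\eta)\,\mathbf 1\{\text{no failure}\}\in[-1,1].$$

On the first $P$ of the last $2P$ tokens, set $\nu_t=1$ and $G_t=(Z-\kappa)/P$. On the final $P$ tokens, set

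$$\nu_t=1+v\eta,\qquad G_t=\frac{\kappa+vM}{P(1+v\eta)}.$$

The offsets lie in $[-1,1]$ and satisfy (9). If the response does not fail, then $M=\eta\kappa$, so the final offsets equal $\kappa/P$ for both values of $v$. All raw features revealed along such a response therefore agree in the two environments.

The rewards differ by $2\beta(M+\eta\sum_{t>H-P}\xi_t)$. By Lemma 6, this has variance at most $\gamma/4$.

Suppose $n\le1/\gamma$, which by (8) covers $n\le e^{c\Gamma}$. By Lemma 5, the two datasets can be coupled to agree with probability at least $3/4$. Some response fails with probability at most $2n\gamma/8\le1/4$. Hence the learner's entire input, and so its output, can be made to agree with probability at least $1/2$.

Let $Q_\pm$ be the laws of the $T$ opening signs under $\pi^\pm$. For any policy $\pi$, data processing and Jensen's inequality give

$$\mathrm{KL}(\pi\|\pi^+)+\mathrm{KL}(\pi\|\pi^-)\ge-2\log\sum\sqrt{Q_+Q_-}=2T\log\cosh(1/4).$$

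The two expected sub-optimalities thus sum to at least $\beta T\log\cosh(1/4)\ge c\beta\Gamma$. ∎

## A.8 Proof of Remark 2

We follow the Lasso argument of Bickel et al. (2009). Let $\tau=C\sqrt{\log(dH/\delta)/n}$. Minimize the average negative log-likelihood plus $\tau\beta\|\theta\|_1$ over the convex set $\{\theta:\operatorname{osc}(r_\theta)\le B\}$.

Let $\hat\Sigma$ be the empirical second moment of the feature differences. By Hoeffding's inequality, two events hold with probability $1-\delta$. The gradient of the loss in $\beta\theta$ at the true parameter has sup norm at most $\tau/2$. Every entry of $\hat\Sigma-2\Sigma$ has absolute value at most $\tau$.

Let $w$ be $\beta$ times the parameter error, and let $E$ be the true support. Optimality gives

$$c\,w^\top\hat\Sigma w\le\tfrac{3\tau}2\|w_E\|_1-\tfrac\tau2\|w_{E^c}\|_1 .$$

It follows that $\|w\|_1\le4\sqrt k\|w\|_2$. The condition on $n$ ensures $16k\tau\le\lambda$, so $w^\top\hat\Sigma w\ge\lambda\|w\|_2^2$. Hence $\|w\|_1\le Ck\tau/\lambda$. The reward error has oscillation at most $2\|w\|_1$, and Lemma 2 completes the proof. ∎
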